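# How Much Search Do the m Best Solutions Need? A Tradeoff for (min, max, +) Programs on Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable elimination finds the $m$ best solutions of a graphical model at roughly $m$ times the cost of finding one. Following a single elimination pass by Best-First search makes the dependence on $m$ additive. This paper asks how much search that saving requires. We consider programs that compute the $m$ best costs from the table entries using only min, max and addition, and that make at most $B$ data-dependent tests. For models with $N$ variables, polynomially many tables, domain size $k$ and induced width at most $w$, we show that the optimal worst-case number of additions is

$$k^{w+1}\Big(\frac{m}{B+1}\Big)^{w/(w+1)}+k^{w}\,\frac{m}{B+1}+m,$$

up to a factor polynomial in $N$ and $\log k$, whenever $B\le m-2$ and $N\ge 2w+2+\lceil\log_k m\rceil$. The lower bound is unconditional and rests on cost shifting. The upper bound comes from a two-pass elimination scheme. Even without tests, it improves the bound of standard $m$-best elimination by a factor of about $\min(k,m^{1/(w+1)})$.

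## 1 Introduction

Exact algorithms for the $m$ best solutions of a graphical model follow two main designs. Elimination schemes replace each number in a message by a list of $m$ numbers [10, 21]. Their schedule can be fixed before the costs are seen, but they multiply the work by about $m$. Search schemes inspect the costs to decide where to work next. Dechter and Flerova [6] combine the two in *BE-Greedy-m-BF*: bucket elimination computes an exact heuristic, after which *m*-A\* expands at most $Nm$ nodes.

We ask whether the search phase is necessary. Could a better elimination scheme also achieve additive dependence on $m$? If it cannot, would a few data-dependent decisions be enough?

We answer both questions for programs built from min, max, addition and tests. For domain size $k$ and induced width $w$, define

$$\Phi(\mu)=k^{w+1}\mu^{w/(w+1)}+k^w\mu .$$

We establish the following for models with polynomially many tables. The lower bounds are worst-case bounds over models with $N\ge 2w+2+\lceil\log_k m\rceil$ variables.

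1. **Search is necessary.** With $B\le m-2$ tests, a program needs $\Omega\big(N\,\Phi(m/(B+1))/(w+\log_k m)\big)$ additions. This holds even if a test may be any yes/no question about the input.
2. **Elimination can be improved.** With no tests, $O(N\Phi(m)\log 2m)$ additions suffice once the tables of each bucket are summed.
3. **The tradeoff is tight.** For every $B\le m-2$, the optimal number of additions is $\Phi(m/(B+1))+m$, up to a factor polynomial in $N$ and $\log k$.

In particular, for binary domains and $m\le 2^w$, a program that matches the additive bound of [6] must make $\Omega(m/w)-1$ tests.

Section 3 proves the lower bound. Section 4 presents the elimination scheme, and Section 5 adds tests to it. Section 6 discusses earlier work.

## 2 Background

### 2.1 Graphical models

A **structure** consists of $N$ variables with domain $\{0,\dots,k-1\}$, $k\ge2$, and $r$ tables. Each table has a nonempty scope, and each variable lies in some scope. An **input** $\theta$ gives a real number to every table entry. An assignment $x$ selects one entry from each table, and its cost $\theta(x)$ is their sum.

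For $m\le k^N$, the **m-best task** is to output the $m$ smallest costs $C_1^*\le\dots\le C_m^*$, counted with multiplicity. The primal graph joins variables that share a scope. We assume it has an ordering of induced width at most $w$, where $1\le w\le N$.

### 2.2 Circuits and programs

A **circuit** starts from the table entries, applies binary gates $\min$, $\max$ and $+$, and designates $m$ outputs. It has no constants and no subtraction. This is the usual model of pure dynamic programming [14], extended by max gates [15]. It can sort $n$ numbers with $O(n\log^2 n)$ gates [3], so it can merge and truncate lists.

A **program** may also make **tests** "$u<v$?" on numbers it has computed. Its later instructions may depend on the outcomes in any way. Thus a comparison used only to take the smaller or larger number is a gate. A comparison used to choose a node to expand, or an entry to read, is a test.

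Programs are designed for a fixed structure and a fixed $m$. We count operations on costs in the worst run, and bookkeeping is free. A program with at most $B$ tests has at most $2^B$ possible runs, and each run is a circuit.

## 3 A Lower Bound for Programs with Few Tests

The main obstacle is that min and max gates route data. A single addition might work for one context on one input and for a different context on another. We first show that a suitable reparameterization of the costs prevents this.

### 3.1 Cost Shifting Ties Each Addition to One Context

On a given input, every gate *holds a term*, that is, a multiset of entries whose sum is the value of the gate. An entry holds itself. An addition holds the multiset union of the terms of its arguments. A min or max gate holds the term of the argument it selects, the first one in case of a tie. We write $\theta(\alpha)$ for the sum of a term $\alpha$, and we identify an assignment with the term it selects.

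Tracing these selections back from an output gives its *parse tree*, whose inner nodes are additions and whose leaves are entries. For a set $F$ of tables, let $\partial F$ be the set of variables that occur both in a table of $F$ and in a table outside $F$.

**Lemma 1.** *Fix finitely many circuits for one structure and a finite set $\Theta$ of nonnegative integer inputs. There exist a nonnegative integer input $\lambda$, under which all assignments have equal cost, and a partial assignment $\pi_g$ for every addition $g$, with the following property.*

*Let $\theta\in\Theta$, and let $x$ be an assignment whose $\theta$-cost is shared by no other assignment. Suppose that on input $\theta+\lambda$ some output equals the cost of $x$. Then that output holds $x$. Moreover, if $g$ is an inner node of its parse tree, and the two subtrees of $g$ use the table sets $F_1$ and $F_2$, then $\pi_g$ is the restriction of $x$ to $\partial F_1\cup\partial F_2$.*

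*Proof.* For a term $\alpha$, let $d_f$ count its entries from table $f$, and let $d_{f,X,a}$ count those in which $X=a$. The *signature* $\sigma(\alpha)$ is the vector of all $d_f$ and all differences $d_{f,X,a}-d_{f',X,a}$, where $f$ and $f'$ both contain $X$. It is additive in $\alpha$. A *piece* is the term that an assignment $x$ selects from a nonempty set $F$ of tables. We use two facts.

(a) The full assignments are exactly the terms in which every $d_f$ is 1 and every difference is 0.

(b) The signature of a piece determines $F$ and the restriction of $x$ to $\partial F$. Indeed, if $f\in F$ and $f'\notin F$ both contain $X$, then $d_{f,X,a}-d_{f',X,a}=1$ exactly when $x$ sets $X=a$.

Let $\mathcal A$ be the finite set of all pieces and all terms that the gates can hold. Choose an integer vector $z$ such that $\sigma\mapsto z\cdot\sigma$ is injective on $\sigma(\mathcal A)$, and such that $\lambda_0(e)=z\cdot\sigma(\{e\})$ is positive for every entry $e$. The first condition excludes finitely many hyperplanes. The second defines an open cone, which is nonempty because the coefficients of the $d_f$ can be made large. Hence $z$ exists.

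By additivity, $\lambda_0(\alpha)=z\cdot\sigma(\alpha)$. By (a), all assignments have the same $\lambda_0$-cost. Take an integer $\Gamma$ larger than every $\theta(\alpha)$ with $\theta\in\Theta$ and $\alpha\in\mathcal A$, and put $\lambda=\Gamma\lambda_0$.

We claim that on input $\theta+\lambda$, the term $\alpha$ held by any gate $g$ satisfies $\lambda_0(\alpha)=g(\lambda_0)$, where $g(\lambda_0)$ is the value of $g$ on input $\lambda_0$. The proof is by induction, and entries and additions are immediate. Consider a min or max gate. If its arguments have equal values on $\lambda_0$, either selection satisfies the claim. Otherwise those values differ by at least 1, and by the choice of $\Gamma$ the arguments have the same order on $\theta+\lambda$. This proves the claim.

By injectivity, the signature held by each gate is therefore independent of $\theta$. Suppose both arguments of an addition $g$ hold signatures of pieces, and the two restrictions given by (b) are compatible. We then let $\pi_g$ be their union. Otherwise we let $\pi_g$ be empty.

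Finally, suppose an output holds $\alpha$ and $\theta(\alpha)+\Gamma\lambda_0(\alpha)=\theta(x)+\Gamma\lambda_0(x)$. The choice of $\Gamma$ forces $\lambda_0(\alpha)=\lambda_0(x)$ and $\theta(\alpha)=\theta(x)$. By injectivity and (a), $\alpha$ is an assignment, so $\alpha=x$. Every node of the parse tree then holds a piece of $x$, and (b) gives the last assertion. ∎

### 3.2 The Hard Models

Fix $m\ge2$ and $0\le B\le m-2$, and put

$$\mu=\Big\lfloor\frac{m-1}{B+1}\Big\rfloor,\qquad \nu=2w+2+\lceil\log_k m\rceil .$$

Note that $\mu\ge m/(2(B+1))$. Assume $N\ge\nu$.

A *gadget* has a set $Q$ of hub variables and leaf variables $Y_1,\dots,Y_n$. It has a *hub table* with scope $Q$ and, for each $i$, a *leaf table* with scope $Q_i\cup\{Y_i\}$. We use one of two types.

- **Type I**, if $\mu\ge k^{w+1}$. Here $|Q|=w$, $n=\lceil\log_k m\rceil$ and every $Q_i=Q$.
- **Type II**, if $\mu<k^{w+1}$. Here $|Q|=n=w+1$, and $Q_i$ is $Q$ without its $i$-th variable.

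In both cases $\mu\le k^n$. The structure consists of $t=\lfloor N/\nu\rfloor$ disjoint gadgets, and each remaining variable has one unary table. There are at most $N$ tables. Eliminating the leaves first gives induced width $w$.

A *site* is a gadget together with an assignment to its hubs that is not identically zero on any $Q_i$. Let $K$ be the number of sites. For type I, $K=t(k^w-1)\ge tk^w/2$. For type II, it suffices that the first two hubs be nonzero, so $K\ge tk^{w+1}/4$.

We also need a box $R=\prod_i\{0,\dots,\rho_i-1\}$ of leaf assignments. Start with all $\rho_i=1$, and increment the sides cyclically for as long as their product stays at most $\mu$. Each step at most doubles the product, and the sides differ by at most 1. Hence

$$\mu/2<|R|\le\mu,\qquad \rho_i\le\min(k,\,2\mu^{1/n}).$$

Let $p=\min(B+1,K)$ and $D=pk^n$. For each set $P$ of $p$ sites, numbered $0,\dots,p-1$, define the input $\theta_P$ as follows.

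- A hub table is 0 at the zero assignment, $D+jk^n$ at site $j$ of $P$, and $2D$ elsewhere.
- If $Q_i$ is all zero, the $i$-th leaf table is 0 at $Y_i=0$ and $2D$ elsewhere.
- If $Q_i$ is not all zero, the $i$-th leaf table is $yk^{i-1}$ at $Y_i=y<\rho_i$ and $2D$ elsewhere.
- The table of a remaining variable is 0 at value 0 and $2D$ elsewhere.

For $y\in R$, let $x_{j,y}$ set the hubs of one gadget according to site $j$, its leaves to $y$, and all other variables to zero. Its cost is $D+jk^n+\sum_i y_ik^{i-1}$. These costs are distinct and lie in $[D,2D)$.

Every nonzero gadget costs at least $D$. It follows from the definition that every assignment other than zero and the $x_{j,y}$ costs at least $2D$. Since $1+p|R|\le m$, each $x_{j,y}$ is among the $m$ best, and no other assignment shares its cost.

### 3.3 Few Tests Force Many Additions

Fix finitely many circuits, and apply Lemma 1 with $\Theta$ the set of all $\theta_P$. Say that an addition $g$ *belongs to* a site if $\pi_g$ gives the hubs of that gadget the values of the site, and gives no nonzero value to a variable outside the gadget. Since the hub assignment of a site is nonzero, an addition belongs to at most one site. This site does not depend on $P$.

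Put $\kappa=\mu/2$ for type I and $\kappa=\mu^{w/(w+1)}/4$ for type II.

**Lemma 2.** *If one of the circuits solves the m-best task on $\theta_P+\lambda$, then at least $\kappa$ of its additions belong to each site of $P$.*

*Proof.* Fix a site $j$ and some $y\in R$. By Lemma 1, some output holds $x_{j,y}$. In its parse tree, take a lowest node $g$ whose table set $F$ includes all tables containing some hub of this gadget. Such a node exists because the root qualifies. It is an addition, because every hub occurs in at least two tables.

The set $F$ includes the hub table. Let $F_1$ be the table set of the child that includes it. By the choice of $g$, every hub also occurs in a table outside $F_1$. Thus $Q\subseteq\partial F_1$, and by Lemma 1, $g$ belongs to site $j$.

For type I, $F$ includes all leaf tables of the gadget, so the term held by $g$ determines $y$. For type II, $F$ misses at most one leaf table, so the term determines all but at most one coordinate of $y$.

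On this input, each gate holds a single term. The same $g$ is therefore obtained from at most one $y$ for type I, and from at most $2\mu^{1/(w+1)}$ choices of $y$ for type II. The lemma follows from $|R|>\mu/2$. ∎

**Theorem 1 (necessity of search).** *Let $m\ge2$, $0\le B\le m-2$ and $N\ge\nu$. There is a structure with $N$ variables, at most $N$ tables and induced width $w$, on which every program for the m-best task with at most $B$ tests needs*

$$T\ \ge\ \max\Big\{m,\ \frac1{64}\Big\lfloor\frac N\nu\Big\rfloor\,\Phi\Big(\Big\lfloor\frac{m-1}{B+1}\Big\rfloor\Big)\Big\}$$

*additions in the worst case. More generally, the bound holds for any family of at most $2^B$ circuits, each with at most $T$ additions, such that on every nonnegative integer input at least one of them is correct.*

*Proof.* Let $h=\lfloor T/\kappa\rfloor$. In each circuit, at most $h$ sites have $\kappa$ or more additions. By Lemma 2, the circuit is correct on $\theta_P+\lambda$ for at most $\binom hp$ sets $P$. Therefore

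$$2^B\binom hp\ge\binom Kp .$$

If $h<K$, this forces $p\le h<K$, so $p=B+1$. Then $2^B(h/K)^{B+1}\ge1$, and $h>K/2$. In either case $T\ge\kappa K/2$.

For type I we obtain $T\ge tk^w\mu/8$, and for type II we obtain $T\ge tk^{w+1}\mu^{w/(w+1)}/32$. The type was chosen to match the larger term of $\Phi(\mu)$, so $T\ge t\,\Phi(\mu)/64$.

To prove $T\ge m$, let the entries be distinct powers of two plus a large common constant. There are at least two tables, so the costs of assignments are distinct and exceed every entry. Each of the $m$ outputs must then be the value of a different addition. ∎

The general form of the theorem covers programs whose tests are arbitrary questions about the input, answered for free.

## 4 Two-Pass Elimination for the m Best Solutions

For $B=0$, Theorem 1 charges each assignment to a full bucket only $m^{w/(w+1)}$ additions, while standard elimination spends about $m$. We now attain the smaller exponent. The idea is that a good solution which ranks poorly inside a subtree must rank well outside it.

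### 4.1 The Tree and the Lists

We work on a rooted tree decomposition. Node $v$ has a bag $\chi_v$ and a separator $S_v$, which is the intersection of $\chi_v$ with the bag of its parent. The separator of the root is empty.

**Lemma 3.** *There is a tree decomposition with $O(N)$ nodes and separators of size at most $w$, in which every node has either at most $w+1$ variables and $w$ children, or at most $w$ variables and two children.*

*Proof.* Start from the bucket forest [5]. The separator of each child of bucket $X$ contains $X$ and has at most $w$ variables.

If the bag $\chi$ of $X$ has $w+1$ variables, each such separator omits some $Z\in\chi\setminus\{X\}$. Group the children by one such $Z$. Attach each of these at most $w$ groups through a binary tree of new nodes with bag $\chi\setminus\{Z\}$.

If the bag is smaller, attach the children through a binary tree of copies of the bag. Finally, join the roots by a binary tree of empty bags. ∎

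Place each table at one node whose bag contains its scope. For an assignment $a$ to $\chi_v$, let $\theta_v(a)$ be the sum of the tables placed at $v$.

The *inside part* of an assignment at $v$ is its restriction to the bags in the subtree of $v$. Its cost is taken over the tables placed in that subtree. The *outside part* is defined in the same way from the remaining nodes.

For the analysis, we order assignments and parts by cost and break ties lexicographically. Replacing a part by a better one with the same separator values gives a better assignment. The numbers that the algorithm computes do not depend on this tie-breaking.

A *list* is a sorted sequence of costs of parts. We write $\cup$ for merging, $\otimes$ for the list of all pairwise sums, and $[\,\cdot\,]_\ell$ for truncation to the first $\ell$ elements. Only positions $(i,j)$ with $ij\le\ell$ can contribute to $[A\otimes A']_\ell$, so this operation takes $O(\ell\log2\ell)$ additions. Longer products can be truncated after each factor. A list over an empty set of tables consists of zeros and is handled symbolically.

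A *cell* is a node $v$ together with an assignment to its bag (a *bag cell*) or to its separator (a *separator cell*). An assignment *passes through* the cells that it extends, two at each node.

### 4.2 Algorithm m-2PE

Figure 1 gives the algorithm. Each cell receives a budget, intended as a bound on the number of wanted solutions passing through it. The children of $v$ are $u_1,\dots,u_d$, from left to right. An argument $a$ is restricted to the appropriate separator, and unions over $a\supseteq s$ range over the assignments to $\chi_v$ that extend $s$.

> **Algorithm m-2PE**
>
> **Input:** the tables, an integer $\mu\ge1$, and an integer budget $b(c)\ge\mu$ for each cell $c$.
> **Output:** a list $M$ of solution costs.
>
> 1. Put $q=\lfloor\mu^{1/(w+1)}\rfloor$ and $\ell(c)=\lceil b(c)/q\rceil$.
> 2. From the leaves up, compute for each separator cell $(v,s)$
> $$I_v(s)=\bigcup_{a\supseteq s}\Big[\theta_v(a)\otimes\bigotimes_i I_{u_i}(a)\Big]_{\ell(v,a)},\qquad J_v(s)=\bigcup_{a\supseteq s}\Big(\theta_v(a)\otimes\bigotimes_i L_{u_i}(a)\Big).$$
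> Let $L_v(s)=[J_v(s)]_q$, and let $H_v(s)$ be the rest of $J_v(s)$.
> 3. Put $O_{\rm root}=(0)$. From the root down, compute for each child $u_i$ of $v$ and each assignment $s$ to $S_{u_i}$
> $$O_{u_i}(s)=\bigcup_{a\supseteq s}\Big[O_v(a)\otimes\theta_v(a)\otimes\bigotimes_{j<i}L_{u_j}(a)\otimes\bigotimes_{j>i}I_{u_j}(a)\Big]_{\ell(v,a)}.$$
> 4. Return the following list, where the union ranges over all separator cells:
> $$M=L_{\rm root}\cup\bigcup_{(v,s)}\big[H_v(s)\otimes O_v(s)\big]_{b(v,s)}.$$

Fig. 1: Algorithm m-2PE

All list lengths are determined by the structure, $\mu$ and the budgets. Once these are fixed, the algorithm is a circuit.

### 4.3 m-2PE is Sound and Complete

**Proposition 1.** *The elements of $M$ are costs of distinct assignments. Let $\mathcal X$ be an initial segment of the order on assignments. If at most $b(c)$ members of $\mathcal X$ pass through each cell $c$, then $M$ includes every member of $\mathcal X$.*

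*Proof.* By induction, $L_v(s)$ lists the $q$ best inside parts with separator values $s$, or all of them if there are fewer. Indeed, a part whose restriction to some child is outside that child's best $q$ can be improved in $q$ different ways.

Call $v$ *light* for $x$ if the inside part of $x$ is in $L_v$, and *heavy* otherwise. All descendants of a light node are light. The lists $H_v$ contain exactly the inside parts for which $v$ is heavy and all its children are light.

*Soundness.* Every element of $M$ combines consistent parts and counts each table once. An assignment in $L_{\rm root}$ has no heavy node. For an assignment in $H_v(s)\otimes O_v(s)$, all proper descendants of $v$ are light. By step 3, so are all subtrees to the left of the path from the root to $v$. Thus $v$ is its first heavy node in post-order. The assignment therefore determines $(v,s)$, and it is generated at most once.

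*Completeness.* Let $x\in\mathcal X$. If the root is light, then $x$ is in $L_{\rm root}$. Otherwise, let $v$ be the first heavy node of $x$ in post-order, and let $s$ be its separator values there. The inside part of $x$ is in $H_v(s)$, and the subtrees to the left of the path to $v$ are light.

Hence the outside part of $x$ reaches $O_v(s)$ unless some portion of it is lost in a truncation. That truncation takes place at a bag cell $c=(u,a)$ through which $x$ passes. The node $u$ is either a proper ancestor of $v$ (step 3) or lies in a subtree to the right of the path (step 2).

At such a truncation there are $\ell(c)$ better alternatives to that portion of $x$, all consistent with $a$. There are also $q$ better alternatives to the inside part of $x$ at $v$, all consistent with $s$.

The first kind of replacement changes only variables outside $\chi_u$, in branches at $u$ that do not contain $v$. The second changes only variables confined to the subtree of $v$. By the running intersection property, the two sets of variables are disjoint, avoid $\chi_u$ and share no table. The replacements can therefore be made independently.

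This gives $(\ell(c)+1)(q+1)>b(c)$ assignments through $c$, none worse than $x$. All lie in $\mathcal X$, which is a contradiction.

Finally, if $x$ were lost in step 4, then $x$ and $b(v,s)$ better assignments would pass through $(v,s)$. This is again a contradiction. ∎

### 4.4 The Complexity of m-2PE

**Proposition 2.** *Suppose that at every node the budgets exceeding $2\mu$ sum to at most $E$. Then m-2PE uses $O(A)$ additions and $O(A\log^2A)$ gates, where*

$$A=rk^{w+1}+N\big(\Phi(\mu)+E\big)\log(2\mu+E).$$

*Proof.* Computing all $\theta_v(a)$ takes at most $rk^{w+1}$ additions. Now consider a node with $d$ children.

The lists $J_v$ take at most $dq^d$ additions per bag cell. By Lemma 3, there are two cases. Either there are at most $k^{w+1}$ bag cells and $q^d\le\mu^{w/(w+1)}$, or there are at most $k^w$ and $q^d\le q^2\le\mu$. In both cases the total is $O(d\,\Phi(\mu))$.

By sharing prefix and suffix products, the truncated products in steps 2 and 3 need $O(d+1)$ binary products per bag cell. If $b(c)\le2\mu$, then $\ell(c)=O(\mu^{w/(w+1)})$, because $q\ge\mu^{1/(w+1)}/2$. The remaining lengths sum to at most $E$.

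In step 4, the budgets of the separator cells sum to at most $2k^w\mu+E$.

Summing over the nodes, with $\sum_v(d_v+1)=O(N)$, gives $O(A)$ additions. The lists to be sorted have total length $O(A)$, so sorting networks [3] give the bound on gates. ∎

Taking $\mu=m$ and every budget equal to $m$, and keeping the first $m$ elements of $M$, we obtain the following.

**Theorem 2 (elimination without search).** *For every structure of induced width at most $w$, the m-best task has a circuit with $O(rk^{w+1}+N\Phi(m)\log2m)$ additions.*

For $r=O(N)$, $m\ge2$ and $N\ge\nu$, this is within a factor $O((w+\log_km)\log m)$ of Theorem 1.

*Example 1.* On a chain, $w=1$. Keeping $m$ paths for every state, as in the parallel list Viterbi algorithm [22], takes order $Nk^2m$ additions. Theorem 2 gives $O(N(k^2\sqrt m+km)\log 2m)$. For $m=k^2$ this is about $Nk^3$ instead of $Nk^4$. By Theorem 1, the exponent 3 is optimal for circuits on models of width 1.

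## 5 Adding a Bounded Amount of Search

At any node, only $O(m/\mu)$ cells can carry more than $\mu$ of the best solutions. We spend the tests on locating these cells, and give all other cells a small budget.

### 5.1 Approximate Counting without Tests

A *weighted list* $Z$ is a sequence of computed numbers with positive integer weights that are fixed in advance. Let $n_Z(\tau)$ be the total weight of its elements smaller than $\tau$. Let $Z[\rho]$ be its element of weighted rank $\rho$, so that

$$Z[\rho]<\tau\iff n_Z(\tau)\ge\rho .$$

If $\rho$ exceeds the total weight, put $Z[\rho]=+\infty$. This case is known in advance and is handled symbolically.

We use a theorem of Beimel and Weinreb [4]. It states that every Boolean function $[\sum_{i\le n}\omega_i\xi_i\ge\rho]$ with nonnegative weights $\omega_i$ has an AND/OR circuit of size polynomial in $n$, regardless of the size of the weights. Replacing AND by max and OR by min gives a polynomial-size circuit for $Z[\rho]$, as one sees by comparing every wire with an arbitrary $\tau$.

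Let $n_c(\tau)$ be the number of assignments through cell $c$ whose cost is smaller than $\tau$.

**Lemma 4.** *A circuit with $k^{w+1}(r+\mathrm{poly}(N,\log k))$ gates computes, for every cell $c$, a weighted list $Z_c$ of length $\mathrm{poly}(N,\log k)$ such that $n_c(\tau)/2\le n_{Z_c}(\tau)\le n_c(\tau)$ for all $\tau$.*

*Proof.* To *compress* a list $Z$ of total weight $W\le k^N$, let $\rho_1<\rho_2<\cdots$ be the distinct numbers $\lceil(1+\varepsilon)^j\rceil$, $j\ge0$, that do not exceed $W$. Keep each $Z[\rho_i]$ with weight $\rho_i-\rho_{i-1}$, where $\rho_0=0$.

The new weight below $\tau$ is the largest $\rho_i\le n_Z(\tau)$. Thus every count shrinks by a factor between 1 and $1+\varepsilon$. The new length is $O(\varepsilon^{-1}N\log k)$.

Run ordinary upward and downward message passing with $\cup$ and $\otimes$, where $\otimes$ multiplies weights. Without compression, this would give for each cell the costs of all assignments through it. We compress after every binary operation, and arrange long unions as balanced binary trees.

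Before compression, the loss factor of a union is at most the larger loss factor of its arguments. The loss factor of a product is at most the product of the two. This follows by replacing one factor at a time in

$$n_{Z\otimes Z'}(\tau)=\sum_{y\in Z'}\mathrm{weight}(y)\,n_Z(\tau-y).$$

In the computation of a given $Z_c$, each node $v$ therefore contributes $O(d_v+w\log k)$ to the exponent of $1+\varepsilon$. The total exponent is $O(Nw\log k)$, so a suitable $\varepsilon=\Theta(1/(Nw\log k))$ bounds the loss by 2.

There are $O(N^2k^{w+1})$ list operations, each with $\mathrm{poly}(N,\log k)$ gates. ∎

### 5.2 Choosing the Budgets

**Theorem 3 (elimination with bounded search).** *For every structure of induced width at most $w$ and every integer $1\le\mu\le m$, the m-best task has a program with $O(Nw\log k\cdot m/\mu)$ tests and*

$$O\big(rk^{w+1}+N(\Phi(\mu)+m)\log2m\big)+k^{w+1}\,\mathrm{poly}(N,\log k)$$

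*additions.*

*Proof.* Compute the lists of Lemma 4. Let $c_0$ be the separator cell of the root, through which every assignment passes. Put $U=Z_{c_0}[m]$, and let $\mathcal X$ be the set of assignments of cost smaller than $U$. Lemma 4 gives $U\ge C_m^*$ and $|\mathcal X|<2m$.

For each cell $c$, let $i(c)$ be the least $i\ge0$ with $Z_c[2^i\mu]\ge U$, and set $b(c)=2^{i(c)+1}\mu$. Then

$$n_c(U)\le 2n_{Z_c}(U)<b(c),$$

so Proposition 1 applies to $\mathcal X$.

Call $c$ *crowded* if $i(c)\ge1$. In that case $n_c(U)\ge2^{i(c)-1}\mu=b(c)/4$. At each node, the numbers $n_c(U)$ sum to $2|\mathcal X|<4m$. Hence the budgets of its crowded cells sum to less than $16m$, and there are fewer than $4m/\mu$ such cells.

To find the crowded cells of a node, build a balanced tree of min gates over the numbers $Z_c[\mu]$. Descend into exactly those subtrees whose minimum tests smaller than $U$. The tree has depth $O(w\log k)$, so this takes $O(w\log k\cdot m/\mu)$ tests.

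Next find $i(c)$ for each crowded cell by trying successive values. Over the crowded cells of the node, this takes at most $\sum 2^{i(c)}<8m/\mu$ tests. Only $O(\log 2m)=O(N\log k)$ ranks of each list are ever needed, so their computation fits in the last term of the bound.

Run m-2PE with these budgets. Proposition 2, with $E=16m$, bounds its cost. For $j=1,\dots,m$, output $\min(M_j,U)$, where $M_j$ is the $j$-th element of $M$, or $+\infty$ if $M$ is shorter.

If $C_j^*<U$, then the $j$ best assignments lie in $\mathcal X$, so $M_j=C_j^*$. Otherwise $C_j^*=U$, and $M_j\ge C_j^*$ by soundness. In both cases the output is $C_j^*$. ∎

### 5.3 The Tradeoff is Tight

**Theorem 4.** *Let $m\ge2$, $0\le B\le m-2$ and $N\ge2w+2+\lceil\log_km\rceil$. Consider structures with $N$ variables, domain size $k$, induced width at most $w$ and at most $N^c$ tables, for a fixed $c\ge1$. Over these structures, the optimal worst-case number of additions of a program for the m-best task with at most $B$ tests is*

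$$\Phi\Big(\frac m{B+1}\Big)+m,$$

*up to a factor polynomial in $N$ and $\log k$. The same holds for the total number of operations.*

*Proof.* We use the inequality $\Phi(a\mu)\le a\Phi(\mu)$ for $a\ge1$. The lower bound then follows from Theorem 1.

For the upper bound, write the number of tests in Theorem 3 as at most $\gamma m/\mu$, with $1\le\gamma=O(Nw\log k)$. If $B\ge\gamma$, apply that theorem with $\mu=\lceil\gamma m/B\rceil$. This value is at most $m$ and at most $4\gamma m/(B+1)$. If $B<\gamma$, apply Theorem 2 and use $m\le(\gamma+1)m/(B+1)$.

Since $m\le k^N$, all logarithmic factors are polynomial in $N$ and $\log k$, including those of the sorting networks. ∎

For binary domains and $m\le2^w$, the additive bound stated for BE-Greedy-m-BF in [6] is $O(N2^w)$. Reaching that bound requires a number of tests proportional to $m/w$.

**Corollary 1.** *Let $k=2$, $2\le m\le2^w$, $N\ge3w+2$ and $\beta\ge1$. Suppose every structure with $N$ variables, at most $N$ tables and induced width $w$ has a program for the m-best task with at most $\beta N2^w$ additions and $B$ tests. Then $B+1\ge m/(1280\,\beta w)$.*

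*Proof.* The claim is immediate if $B\ge m-1$. Otherwise apply Theorem 1. Here $\nu\le3w+2\le5w$, so $\lfloor N/\nu\rfloor\ge N/(10w)$. Also $\Phi(\mu)\ge2^w\mu$ for $\mu=\lfloor (m-1)/(B+1)\rfloor$. Therefore $m/(2(B+1))\le\mu\le640\,\beta w$. ∎

## 6 Earlier Work on the m Best Solutions and on Pure Dynamic Programming

**Algorithms.** Messages made of $m$-element lists appear in the work of Seroussi and Golmard [21], in list Viterbi decoding [22], and in *elim-m-opt* [10]. Written as circuits, such schemes use order $Nk^{w+1}m$ additions, up to logarithmic factors, even with efficient list products. Theorem 2 reduces this by a factor of order $\min(k,m^{1/(w+1)})$.

Additive dependence on $m$ is achieved by Eppstein for paths [7], by Huang and Chiang for hypergraphs [12], by the hybrid of [6, 9], and by Eppstein and Kurz for bounded treewidth [8]. All of these use data-dependent control. Our algorithms are not faster than theirs when tests are unrestricted. We know of no earlier lower bound on the amount of such control that the $m$-best task needs.

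Bacchus, Dalmao and Pitassi [2] separate search from elimination by means of dynamic variable orderings. That separation does not involve the number of solutions sought.

**Lower bounds.** Counting gates through parse trees goes back at least to Jerrum and Snir [13]. Jukna [14] developed tropical circuits as a model of dynamic programming. Bounds in terms of graph width were proved by Komarath, Pandey and Rahul [17], Korhonen [18], and Kluk and Nederlof [16]. The choice of a gate with a large boundary in Lemma 2 follows this line of work.

Those results concern monotone arithmetic circuits, or circuits with only one of min and max. They do not cover the present task, which needs both operations. Jukna and Seiwert [15] show that allowing both can give exponential savings. Lemma 1 is what lets the counting go through for the full set of gates. It uses the cost shifts of soft arc consistency [20] as an adversary, in a manner related to the extraction of homogeneous parts in [13].

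**Other ingredients.** Classifying solutions by a first point of deviation is the idea of Lawler's partition [19]. The pruning rule $ij\le\ell$ is folklore. Compression at geometrically spaced ranks comes from approximate counting for knapsack [11], and was applied on join trees by Abo Khamis et al. [1]. Lemma 4 implements it as a circuit.

## 7 Conclusion

Among programs built from min, max and addition, search is necessary for the additive bound of BE-Greedy-m-BF. In the worst case, and up to polynomial factors, $B$ tests reduce the elimination work for $m$ solutions to that for $m/(B+1)$ solutions, and no further. With no tests, the optimal overhead on a full bucket is essentially $m^{w/(w+1)}$.

Our bounds count operations on costs, and we have not evaluated the algorithms empirically. The lower bound uses tables of arity up to $w+1$, and it does not cover programs that subtract on the way to their outputs. It remains open to determine the tradeoff for each individual primal graph, and its exact dependence on $N$ when $B>0$.
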